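# Confounder Adjustment Beyond the Square-Root Sparsity Barrier in Omics Association Studies

Claude

*Autonomous unpublished manuscript*

**Abstract** Omics studies test one covariate against many features, and the dependence of that covariate on the confounders must be learned from the data. With one feature, $n$ samples and $k$-sparse high-dimensional confounder effects, root-$n$ inference requires $k\lesssim\sqrt n$. This article shows that false discovery rate (FDR) control across many features has a different limit. We consider a partially linear model with light-tailed noise of known maximal scale, whose errors are weakly dependent across features and independent of the covariate. The confounder effects on the covariate and on the features lie in known classes with small Gaussian complexities $\delta_X$ and $\delta_Y$. The features need not share supports or factors. We construct a procedure with finite-sample FDR control that discovers $s$ signals of size $n^{-1/2}+\delta_X/\sqrt s+\delta_X\delta_Y$, up to a logarithm in the first term. For Gaussian linear models of polynomial dimension with at least $n^3$ confounders, conditional on a Gaussian design, we determine the minimax discovery threshold. It is sharp up to constants for $\ell_1$ balls and up to logarithms under exact sparsity. In the latter case, ignoring logarithms, root-$n$ effects can be discovered exactly when $k\lesssim\min(\sqrt{ns},n^{3/4})$. The optimal procedure takes exponential time. A polynomial-time variant reaches $k\approx n^{2/3}$ when a fixed fraction of at least $n$ features are signals.

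**Keywords:** Confounding Factor, Debiased Lasso, False Discovery Rate, Minimax Rate, Multiple Testing.

## 1 Introduction

An omics association study asks which of many molecular features depend on a covariate, such as disease status, once the confounders are accounted for. Candidate confounders can far outnumber the samples, especially when genotypes or interactions are included. Their effects must then be estimated with regularization. The resulting bias limits how small an association can be reliably discovered.

Building on Yi et al. (2021), Roy, Chen and Zhang (2022) argued that adjusting each feature separately and then correcting for multiplicity wastes power. Their 2dFDR+ procedure uses the fact that all tests involve the same conditional distribution of the covariate given the confounders. Their FDR theory takes this distribution as known. This leaves a basic question: what does it cost to learn that distribution, and must every feature pay the full cost?

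For one feature the cost is well understood. Double machine learning asks for nuisance estimates that converge faster than $n^{-1/4}$, or more generally for a product of errors below $n^{-1/2}$ (Chernozhukov et al., 2018). With $d$ confounders and $k$-sparse effects, the debiased lasso (Zhang and Zhang, 2014) has error $n^{-1/2}+k\log d/n$. This rate cannot be improved (Cai and Guo, 2017; Javanmard and Montanari, 2018). Bradic et al. (2019) found the corresponding boundary under approximate sparsity. Gu (2026) and Hu and Simchi-Levi (2026) obtained the single-outcome minimax rate for general learners. Methods for many genomic outcomes, such as that of Du et al. (2024), control the bias outcome by outcome.

We show that the single-feature lower bound cannot bind for many features at once. The contributions are as follows.

1. In the model of Section 2, we estimate all but $r-1$ effects with a bias that is $\sqrt r$ times smaller than the single-feature bound. This holds for $r$ up to order $\min(\delta_Y^{-2},n/\log(mn))$, where $m$ is the number of features (Theorem 1). It yields finite-sample FDR control when the complexities and noise constants are known (Theorem 2).

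2. With independent Gaussian errors, a Benjamini–Hochberg (BH) version asymptotically matches an oracle that knows every regression on the confounders. Up to logarithms, it needs $\delta_X,\delta_Y\to0$, $\delta_X\delta_Y\ll n^{-1/2}$, and many more than $1+n\delta_X^2$ oracle discoveries (Theorem 3).

3. For the Gaussian designs of Section 5, we prove lower bounds for all FDR-controlling procedures. They match up to constants for $\ell_1$ balls and up to logarithms under exact sparsity (Theorem 4). With at least $\sqrt n$ signals, the critical sparsity exponent is $3/4$ instead of $1/2$. In these classes the $n^{-1/4}$ requirement on nuisance rates becomes $n^{-1/8}$.

4. When a fixed fraction of $m\ge n$ features are signals, lasso fits and linear programs reach the exponent $2/3$ in polynomial time (Theorem 5).

Other work also gains from multiple outcomes, by assuming that they share structure. Wang et al. (2017) use common latent factors, and Bellec and Romon (2021) use a common support. Closest in spirit, Sun, Ben-Michael and Feller (2023) average outcomes to reduce the bias of synthetic controls under a common factor model. Here the confounder effects of different features may be identical, unrelated, or anything in between.

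Section 2 states the problem and Section 3 the procedure. Section 4 treats FDR control and power, Section 5 optimality, and Section 6 computation. Section 7 concludes. Proofs are in the Appendix.

## 2 Problem Statement and Pooled Features

We condition on the confounders throughout. The covariate $X\in\mathbb R^n$ and the features $Y=(Y_1,\dots,Y_m)\in\mathbb R^{n\times m}$ satisfy
$$X=h+\xi,\qquad Y_j=\alpha_jX+v_j+\epsilon_j,\qquad 1\le j\le m.\tag{1}$$
The unknown nonrandom vectors $h$ and $v_j$ are the confounder effects. We test $H_{0,j}:\alpha_j=0$. The false discovery proportion (FDP) is the fraction of rejected hypotheses that are true, with $0/0=0$. The FDR is its expectation.

Let $G\sim N(0,I_n)$, and let $\|\cdot\|$ be the Euclidean norm. Write $U\preceq U'$ if $\mathbb E\varphi(U)\le\mathbb E\varphi(U')$ for every convex $\varphi$.

**Assumption 1.** A closed, convex, symmetric set $K\subset\mathbb R^n$ with $\mathbb P(2G\in K)\ge1/2$ is given. With $|f|_K=n^{-1}\sup_{R\in K}\langle f,R\rangle$, we have
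$$|h|_K\le\delta_X,\qquad \max_j|v_j|_K\le\delta_Y,\qquad \delta_X,\delta_Y>0 .$$

**Assumption 2.** The vector $\xi$ and the matrix $E=(\epsilon_1,\dots,\epsilon_m)$ are independent. Moreover $\xi\preceq G$, and $Ew\preceq G$ whenever $\|w\|\le1$. For a constant $\kappa\in(0,1)$, $\mathbb P(\|\xi\|^2<\kappa n)\le e^{-\kappa n}$.

Assumption 2 covers binary covariates, unequal variances, and Gaussian errors whose covariance across features has bounded operator norm (Section A.1). Under it, $H_{0,j}$ says that $Y_j$ and $X$ are independent given the confounders. Two examples explain Assumption 1.

**Example 1.** Let $h\in\mathcal H$ and $v_j\in\mathcal V$ for arbitrary known classes. Put $\delta_X=8n^{-1}\mathbb E\sup_{f\in\mathcal H}|\langle f,G\rangle|$, and define $\delta_Y$ likewise from $\mathcal V$. By Markov's inequality, Assumption 1 holds with
$$K=\Big\{R:\ \sup_{f\in\mathcal H}|\langle f,R\rangle|\le n\delta_X,\ \ \sup_{f\in\mathcal V}|\langle f,R\rangle|\le n\delta_Y\Big\}.$$

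**Example 2.** Let $h=Z\gamma$ and $v_j=Z\beta_j$, where the $d$ columns of $Z$ satisfy $\|Z_i\|^2\le2n$. Suppose $\|\gamma\|_1\le L_X$ and $\|\beta_j\|_1\le L_Y$. Take
$$K=\{R:\|Z^\top R\|_\infty\le\lambda\},\qquad \lambda=4\sqrt{n\log(4d)}.$$
A union bound gives Assumption 1 with $\delta_X=\lambda L_X/n$ and $\delta_Y=\lambda L_Y/n$.

The idea is as follows. The bias of a penalized regression is proportional to the penalty, and the penalty must be proportional to the noise level. A signed average of $r$ features has noise level $r^{-1/2}$, while its confounder effect still has $|\cdot|_K\le\delta_Y$. Its coefficient can therefore be estimated with bias $\delta_X/\sqrt r$, as long as the noise level stays above $\delta_Y$. A vector that fits *all* signed averages of $r$ effects can be far from the truth in at most $r-1$ coordinates.

## 3 The Pooling Procedure

### 3.1 Estimating the effects

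Let $\Pi$ be the Euclidean projection onto $K$. Draw one vector $g\sim N(0,I_n)$ independently of the data. For $\|w\|\le1$, let $\tilde\theta(w)$ be a zero of the continuous nonincreasing function
$$a\mapsto\langle X,\Pi(Yw+g-aX)\rangle,$$
and set $\tilde\theta(w)=0$ if there is none. In Example 2 this is the coefficient of $X$ in a lasso regression of $Yw+g$ on $(X,Z)$, with $X$ unpenalized. Put
$$\hat\theta(w)=\{\tilde\theta(w)-\tilde\theta(-w)\}/2.$$
The vector $g$ smooths the fit, and its leading contribution cancels in this difference.

Let $\mathcal W_r$ consist of the vectors in $\mathbb R^m$ with exactly $r$ nonzero entries, each equal to $\pm r^{-1/2}$. Define
$$\hat\alpha^{(r)}\in\arg\min_{a\in\mathbb R^m}\ \max_{w\in\mathcal W_r}|\hat\theta(w)-w^\top a|.$$
Recovering most coordinates of a vector from approximate subset sums is the reconstruction idea of Dinur and Nissim (2003).

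### 3.2 Finding the cut-off

Fix $q,\eta\in(0,1)$ and put $\ell=\log(2mn/\eta)$. For a small constant $c_0$ and a large constant $C_0$, both depending only on $\kappa$, let
$$\bar r=\big\lfloor\min\{m,\ c_0\delta_Y^{-2},\ c_0n/\ell\}\big\rfloor,\qquad t_r=C_0\big(\sqrt{\ell/n}+\delta_X/\sqrt r\big).$$
For $1\le r\le\bar r$, define
$$\mathcal D_r=\{j:|\hat\alpha_j^{(r)}|>t_r\},\qquad \widetilde{\mathrm{FDP}}(r)=\frac{r-1}{1\vee|\mathcal D_r|}.$$
Among the sets with $\widetilde{\mathrm{FDP}}(r)\le q$, which always include $\mathcal D_1$, we reject a largest one.

## 4 FDR Control and Power Analysis

Our benchmark regresses $Y_j-\mathbb EY_j$ on $X-\mathbb EX$. This infeasible regression gives
$$\alpha_j^*=\alpha_j+\langle\xi,\epsilon_j\rangle/\|\xi\|^2 .$$
In this section $C$ depends only on $\kappa$.

**Theorem 1.** *Let Assumptions 1–2 hold, with $\delta_X\le c_0$ and $\bar r\ge1$. With probability at least $1-\eta$, we have $\max_j|\alpha_j^*-\alpha_j|\le C\sqrt{\ell/n}$, and for every $r\le\bar r$, all but at most $r-1$ indices $j$ satisfy*
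$$|\hat\alpha^{(r)}_j-\alpha_j^*|\le C\left\{\frac{\delta_X}{\sqrt r}+\Big(\sqrt r\,\delta_Y+\frac{r\ell}{n}\Big)^{1/2}\sqrt{\frac{\ell}{n}}\right\}.$$

The exceptional indices are unknown, but FDR control only needs a bound on their number.

**Theorem 2.** *Under the conditions of Theorem 1, the following statements hold together with probability at least $1-\eta$ for the procedure of Section 3.2.*

*(a) $\mathrm{FDP}\le q$.*

*(b) For every $s\ge1$, at least $(1-3q/2)s$ true discoveries are made if $s$ features satisfy*
$$|\alpha_j|\ge\frac{C}{\sqrt q}\left(\sqrt{\frac{\ell}{n}}+\frac{\delta_X}{\sqrt s}+\delta_X\delta_Y\right).$$

*In particular, $\mathrm{FDR}\le q+\eta$.*

The constant $C_0$ is conservative, and asymptotically it can be avoided. Fix one $r$, write $\hat\alpha=\hat\alpha^{(r)}$, and compute two-sided normal $p$-values from
$$\hat T_j=\frac{\sqrt n\,\hat\alpha_j\,\|\Pi X\|}{\|\Pi(Y_j-\hat\alpha_jX)\|},$$
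taking $\hat T_j=0$ if the denominator vanishes. Apply the procedure of Benjamini and Hochberg (1995) at level $q$. Let $\hat{\mathcal D}$ be its rejection set if that set has at least $r\ell$ elements, and the empty set otherwise.

**Theorem 3.** *Let $n\to\infty$, with $q$ and $\kappa$ fixed and $\eta=1/n$. Let Assumptions 1–2 hold with independent errors $\epsilon_j\sim N(0,\sigma_j^2I_n)$, where the $\sigma_j\in[\kappa,1]$ are unknown. Suppose $1\le r\le m$ and*
$$\frac{n\ell\delta_X^2}{r}\to0,\qquad \ell^2\Big(\sqrt r\,\delta_Y+\frac{r\ell}{n}\Big)\to0.\tag{2}$$

*(a) $\limsup\mathrm{FDR}(\hat{\mathcal D})\le q$.*

*(b) Fix $q'\in(0,q)$, and let $\mathcal D^*$ be the level-$q'$ BH set based on the oracle statistics $T_j^*=\alpha_j^*\|\xi\|/\sigma_j$. With probability tending to one, $|\mathcal D^*|\ge2r\ell$ implies $|\mathcal D^*\setminus\hat{\mathcal D}|<r$.*

**Remark 1.** Suppose $m\ge\sqrt n$ is polynomial in $n$, and $\delta_X,\delta_Y\le n^{-a}$ for some $a>1/4$. Then $r=\lceil\sqrt n\rceil$ satisfies (2). In Example 2, this choice requires no knowledge of $L_X$ or $L_Y$.

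## 5 Optimality under Sparse Confounding

Let $h=Z\gamma$ and $v_j=Z\beta_j$. Let all entries of $\xi$ and $E$ be independent $N(0,1)$, and let $|\alpha_j|\le1$. The $n\times d$ matrix $Z$ has independent $N(0,1)$ entries, and we still condition on it. Fix $A\ge3$ and $q\in(0,1/4]$, and suppose
$$n^3\le d\le n^A,\qquad n\le m\le n^A,\qquad 1\le s\le m^{1-1/A}.\tag{3}$$

Given a class of coefficients, call $\tau$ *attainable* if some possibly randomized procedure has two properties:

- Its FDR is at most $q$ throughout the class.
- It makes at least $s/2$ true discoveries in expectation whenever exactly $s$ effects are nonzero and each has absolute value at least $\tau$.

The discovery threshold $\tau^*$ is the infimum of the attainable values.

**Theorem 4.** *Assume (3). There are constants $c,C>0$, depending only on $q$ and $A$, such that each of the following holds with probability tending to one over $Z$.*

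*(a) Consider the class $\|\gamma\|_1\le L_X$, $\max_j\|\beta_j\|_1\le L_Y$. Put $\delta_X=L_X\sqrt{\log n/n}$ and $\delta_Y=L_Y\sqrt{\log n/n}$, and suppose both are at most $c$. Then $\tau^*$ lies between $c$ and $C$ times*
$$\sqrt{\frac{\log n}{n}}+\min\Big\{\delta_Y,\ \frac{\delta_X}{\sqrt s}+\delta_X\delta_Y\Big\}.$$

*(b) Consider the class in which $\gamma$ and each $\beta_j$ have at most $k\ge1$ nonzero entries. If $\delta=k\log n/n\le c$, then*
$$c\left(\sqrt{\frac{\log n}{n}}+\frac{\delta}{\sqrt s}+\frac{\delta^2}{\log^4n}\right)\le\tau^*\le C\left(\sqrt{\frac{\log n}{n}}+\frac{\delta}{\sqrt s}+\delta^2\right).$$

For $k\asymp n^a$ with $a<1$ and $s\asymp n^b$, part (b) gives
$$\tau^*=n^{-\min\{1/2,\ 1-a+b/2,\ 2-2a\}+o(1)}.$$
The root-$n$ exponent is thus attained exactly when $a\le\min\{(1+b)/2,\,3/4\}$. The case $b=0$ is the familiar square-root barrier.

**Remark 2.** The traditional approach does not share this gain. In class (b), suppose each $p_j$ is a valid $p$-value computed from $(X,Y_j,Z)$ alone. For every $s$, there are then configurations with effects of order $\delta$ at which BH finds at most $(q+o(1))s$ signals in expectation. For $k=n^{3/4}$ and $s=\sqrt n$, it needs effects of about $n^{-1/4}$, whereas pooling needs about $n^{-1/2}$.

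**Remark 3.** The lower bounds for the product terms use coefficients that depend on the realized $Z$. If FDR and power are instead averaged over $Z$, part (a) still holds, with $\delta_X\delta_Y$ replaced by $\delta_X\delta_Y/\log n$ in the lower bound.

Both remarks are proved at the end of Section A.3.

## 6 A Polynomial-Time Variant

The procedure of Section 3 uses $2^r\binom mr$ pools. In Example 2, the residuals of the single-feature fits suggest a much shorter list.

Suppose we have two independent samples of size $n$ with the same coefficients, each as in Example 2 and satisfying Assumption 2. Use an independent $g$ for each sample. Put $\ell'=\log(2mnd/\eta)$ and $r_0=\lfloor\min(m,c_0\delta_Y^{-2})\rfloor$. Partition the features into blocks with sizes in $[r_0,2r_0)$. In a block of size $r$, proceed as follows.

1. On the first sample, fit each feature alone as in Section 3.1. Let $\tilde a\in\mathbb R^r$ collect the coefficients $\tilde\theta$, and let $R_j=\Pi(Y_j+g-\tilde a_jX)$.

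2. For $i\le d$, define $w_i\in\mathbb R^r$ by $w_{ij}=\langle Z_i,R_j\rangle/(\lambda\sqrt r)$. Compute $\tilde\theta(w_i)$ on the second sample.

3. Let $\check\alpha$ minimize $\max_i|\tilde\theta(w_i)-w_i^\top a|$ over $a$ in the polytope
$$\mathcal P=\Big\{\tilde a+\sum_ix_iw_i+y:\ \|x\|_1\le\sqrt r\,\delta_X/\kappa,\ \|y\|_\infty\le\rho_0\Big\},$$
where $\rho_0=C_0\{\sqrt{\ell'/n}+\delta_X(\sqrt{\delta_Y}+\delta_X)\}$.

This requires at most $m(d+1)$ lasso fits and $m$ linear programs.

**Theorem 5.** *In this setting, suppose $\delta_X,\delta_Y,\ell'/n\le c_0$. For a constant $C$ depending only on $\kappa$, with probability at least $1-\eta$,*
$$\frac1m\|\check\alpha-\alpha\|^2\le M^2:=C\Big\{\frac{\ell'}{n}+\delta_X^2\big(m^{-1/2}+\delta_Y+\delta_X^2\big)\Big\}.$$
*Reject the largest set $\mathcal D(t)=\{j:|\check\alpha_j|>t\}$, $t>0$, that satisfies $mM^2/t^2\le q|\mathcal D(t)|$, or nothing if there is none. On the same event, $\mathrm{FDP}\le q$. If $s$ effects exceed $2M\sqrt{2m/(qs)}$ in absolute value, at least $(1-3q/2)s$ discoveries are true.*

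If $s\asymp m\ge n$ and $\delta_X,\delta_Y\lesssim n^{-1/3}$, effects of order $\sqrt{\ell'/n}$ suffice. For Gaussian designs of polynomial dimension, the preliminary lasso step in Section A.3 extends this to exact sparsity $k\lesssim n^{2/3}/\log n$.

## 7 Conclusion

The cost of learning how a covariate depends on the confounders can be shared among the discoveries. It falls like $s^{-1/2}$ until it reaches the product $\delta_X\delta_Y$. Table 1 summarizes the consequences for Gaussian designs.

| Approach | Sparsity allowing root-$n$ discovery | Status |
|---|---|---|
| Feature-wise valid $p$-values with BH | $n^{1/2}$ | Cannot be exceeded |
| Pooling in polynomial time, $s\asymp m\ge n$ | $n^{2/3}$ | Sufficient |
| Best procedure, under (3) | $\min(\sqrt{ns},n^{3/4})$ | Necessary and sufficient |

*Table 1: Sparsity limits, ignoring logarithmic factors.*

Unlike 2dFDR+, the method restricts the outcome model. Some restriction is needed for any gain, since Theorem 4(a) with constant $\delta_Y$ gives $\tau^*\gtrsim\delta_X$ for every $s$ in (3). Strong latent factors in the errors are not covered, and we have not studied numerical performance. Whether the exponent $3/4$ can be reached in polynomial time remains open.

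## A Appendix

### A.1 Discussion of Assumption 2

The order $\preceq$ is preserved by linear maps and by joining or adding independent vectors. Also $tG\preceq t'G$ for $0\le t\le t'$. Hence the condition on $E$ holds for independent centered Gaussian rows whose covariance matrices have operator norm at most one.

Put $t=\sqrt{2/\pi}$. A centered variable in $[-t,t]$ is dominated by $t\,\mathrm{sign}(G_1)=\mathbb E[G_1\mid\mathrm{sign}(G_1)]$, and so by $G_1$. Independent bounded centered entries are therefore allowed after rescaling. For a binary covariate with probabilities bounded away from zero and one, the lower bound on $\|\xi\|^2$ holds deterministically.

### A.2 Technical details

We use Markov's inequality in the form $\mathbb P(|T|>e\|T\|_{L^p})\le e^{-p}$. If $U\preceq G$ and $2\le p\le2n$, then $\|\langle U,x\rangle\|_{L^p}\le\sqrt p\|x\|$ for fixed $x$, and $\|U\|$ has $L^p$ norm at most $C\sqrt n$.

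**Lemma 1.** *Let $K$ be as in Assumption 1.*

*(i) For all $\mu$ and $u$, $\|\Pi(\mu+u)-u\|\le\sqrt{2n|\mu|_K}+\mathrm{dist}(u,K)$.*

*(ii) If $U\preceq2G$ and $p\ge2$, then $\|\mathrm{dist}(U,K)\|_{L^p}\le C\sqrt p$.*

*(iii) For all $f$, $\|f\|\le n|f|_K$.*

*Proof.* (i) Let $u\in K$ and $R=\Pi(\mu+u)$. The inequality $\langle\mu+u-R,u-R\rangle\le0$ gives
$$\|R-u\|^2\le\langle\mu,R-u\rangle\le2n|\mu|_K.$$
The general case follows because $I-\Pi$ is 1-Lipschitz.

(ii) By convexity it suffices to take $U=2G$. The distance is then a 2-Lipschitz function of $G$ with median zero, so Gaussian concentration applies.

(iii) If $K$ missed a point of the unit ball, it would lie in a symmetric slab of half-width one. Then $\mathbb P(2G\in K)\le\mathbb P(|G_1|\le1/2)<1/2$. So $K$ contains the unit ball. ∎

The next lemma shows that the fitted confounder effect absorbs very little of a small multiple of $\xi$. For the Gaussian lasso, this absorption is the degrees-of-freedom effect studied by Bellec and Zhang (2022). Convexity lets us treat general $K$ and non-Gaussian noise.

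**Lemma 2.** *Let $\epsilon,\xi,g$ be independent, with $\epsilon\preceq G$, $\xi\preceq G$ and $g\sim N(0,I_n)$. Fix $\mu$, $|b|\le1/2$ and $2\le p\le n$. Put $F(u)=\Pi(\mu+u)-u$ and $\Delta=(n|\mu|_K+p)^{1/2}$. Then*
$$\|\langle\xi,F(\epsilon+g+b\xi)\rangle\|_{L^p}\le C\Delta(\sqrt p+|b|\sqrt n).$$

*Proof.* We have $F=-\nabla\Psi$ for the convex function
$$\Psi(u)=\tfrac12\mathrm{dist}^2(\mu+u,K)-\langle\mu,u\rangle.$$
By Lemma 1,
$$\big\|\,\|F(U)\|\,\big\|_{L^{2p}}\le C\Delta\qquad\text{whenever }U\preceq2G.\tag{4}$$

Put $u=\epsilon+g$ and $\varphi(t)=\Psi(u+t\xi)$. We must bound $\varphi'(b)$. Conditioning on $u$ and using (4) gives $\|\varphi'(0)\|_{L^p}\le C\Delta\sqrt p$, which settles $b=0$. Replacing $\xi$ by $-\xi$ if needed, assume $b>0$. By convexity,
$$\varphi'(0)\le\varphi'(b)\le\frac{\varphi(2b)-\varphi(b)}{b}\le\frac{\varphi(2b)-\varphi(0)}{b}-\varphi'(0).$$
It remains to bound $b^{-1}[\varphi(2b)-\varphi(0)]_+$.

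For fixed $u$, the function $x\mapsto[\Psi(u+2bx)-\Psi(u)]_+^p$ is convex. Its expectation can therefore only increase when $\xi$ is replaced by an independent $\zeta\sim N(0,I_n)$. Convexity also gives
$$\Psi(u+2b\zeta)-\Psi(u)\le2b\,|\langle\zeta,F(U)\rangle|,\qquad U=\epsilon+g+2b\zeta\preceq2G.$$

Let $\sigma=(1+4b^2)^{1/2}$. The vectors $g_1=(g+2b\zeta)/\sigma$ and $g_2=(\zeta-2bg)/\sigma$ are independent standard Gaussians, and $\zeta=(2bg_1+g_2)/\sigma$. Moreover $U=\epsilon+\sigma g_1$ is independent of $g_2$. Apply Cauchy–Schwarz to the $g_1$ term, and condition on $U$ in the $g_2$ term. By (4),
$$\|\langle\zeta,F(U)\rangle\|_{L^p}\le C\Delta(b\sqrt n+\sqrt p).\qquad∎$$

The following expansion isolates the bias $\langle h,R\rangle$ of one pooled fit. Bounding such a term through a constraint on the residual is also the device of Zhu and Bradic (2018).

**Lemma 3.** *Let Assumptions 1–2 hold. Fix $w$ with $\|w\|\le1$, and fix $p\ge2$. Put*
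$$\rho=(\|w\|_1\delta_Y+p/n)^{1/2},\qquad \nu=\delta_X+\sqrt{p/n}.$$
*There are $c,C>0$, depending only on $\kappa$, such that the following holds if $\rho,\delta_X\le c$. With probability at least $1-(n+4)e^{-p}$, we have $\kappa n\le\|\xi\|^2\le Cn$, $|\langle\xi,Ew+g\rangle|\le C\sqrt{np}$, and*
$$\left|\tilde\theta(w)-w^\top\alpha-\frac{\langle\xi,Ew+g\rangle+\langle h,R\rangle}{\|\xi\|^2}\right|\le C(\rho+\delta_X)\nu,\tag{5}$$
*where $R=\Pi(Yw+g-\tilde\theta(w)X)$ satisfies $|\langle h,R\rangle|\le n\delta_X$.*

*Proof.* Put $\epsilon=Ew$ and $v=\sum_jw_jv_j$, so that $|v|_K\le\|w\|_1\delta_Y$. Write $b=w^\top\alpha-a$ and $R_b=\Pi(v+bh+\epsilon+g+b\xi)$. The function defining $\tilde\theta(w)$ becomes
$$S(b)=\langle X,R_b\rangle=b\|\xi\|^2+\langle\xi,\epsilon+g\rangle+\langle h,R_b\rangle+N(b),$$
where $N(b)=\langle\xi,R_b-\epsilon-g-b\xi\rangle$. It is continuous and nondecreasing, because $\Pi$ is continuous and monotone. Since $R_b\in K$, we have $|\langle h,R_b\rangle|\le n\delta_X$.

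**Step 1.** For small $c$ we have $p\le\kappa n$. Outside probability $3e^{-p}$,
$$\kappa n\le\|\xi\|^2\le C_1n,\qquad |\langle\xi,\epsilon+g\rangle|\le C_1\sqrt{np}.$$
Set $B=(C_1+3)\nu/\kappa$, which is at most $1/2$ for small $c$. For $|b|\le B$, apply Lemma 2 with $\mu=v+bh$. Here
$$\Delta^2\le n(\rho^2+B\delta_X)\le Cn(\rho+\delta_X)^2.$$
Outside a further probability $(n+1)e^{-p}$, we obtain
$$|N(b)|\le Cn(\rho+\delta_X)\nu\tag{6}$$
at $n+1$ equally spaced points of $[-B,B]$.

By Lemma 1(iii), $N$ has Lipschitz constant at most $\|\xi\|\|h\|+2\|\xi\|^2\le C(n^{3/2}\delta_X+n)$. The mesh is $2B/n$, and $n\rho\ge1$. Hence (6) holds on all of $[-B,B]$ with a larger $C$.

**Step 2.** Decrease $c$ so that the right side of (6) is at most $n\nu$. The choice of $B$ then gives $S(-B)<0<S(B)$. So $S$ has a zero, and every zero lies in $(-B,B)$. Solving $S(b)=0$ for $b$ and using (6) proves (5). ∎

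**Proof of Theorem 1.** Apply Lemma 3 with $p=3r\ell$ to every $w\in\mathcal W_r$ and every $r\le\bar r$. Its conditions hold for small $c_0$, since $\|w\|_1=\sqrt r$. Also $\bar r\ge1$ forces $n\ge2$, so the total failure probability is at most
$$\sum_{r\ge1}(2m)^r(n+4)e^{-3r\ell}\le\eta/2.$$
Subtracting (5) for $-w$ from (5) for $w$ cancels $\langle\xi,g\rangle$. This gives
$$\max_{w\in\mathcal W_r}|\hat\theta(w)-w^\top\alpha^*|\le C\big\{\delta_X+(\sqrt r\delta_Y+r\ell/n)^{1/2}\sqrt{r\ell/n}\big\}.$$
By the definition of $\hat\alpha^{(r)}$, the quantity $\max_{w\in\mathcal W_r}|w^\top(\hat\alpha^{(r)}-\alpha^*)|$ is at most twice this bound. It is also at least $\sqrt r$ times the $r$th largest of the numbers $|\hat\alpha_j^{(r)}-\alpha_j^*|$. This proves the displayed claim.

Finally, $\max_j|\langle\xi,\epsilon_j\rangle|\le C\sqrt{n\ell}$ outside probability $me^{-3\ell}\le\eta/2$. This gives the bound on $\alpha^*-\alpha$. ∎

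**Proof of Theorem 2.** Work on the event of Theorem 1. For large $C_0$ and each $r\le\bar r$, at most $r-1$ indices have $|\hat\alpha_j^{(r)}-\alpha_j|>t_r$. So $\mathcal D_r$ contains at most $r-1$ nulls, which proves (a).

For (b), take $r=\min(\bar r,\lceil qs/2\rceil)$. For large $C$, the $s$ effects exceed $2t_r$. Thus $|\mathcal D_r|\ge s-(r-1)\ge(1-q/2)s$, and $\widetilde{\mathrm{FDP}}(r)\le q$. The selected set is at least as large. By (a), it contains at least $(1-q)(1-q/2)s$ true discoveries. ∎

**Proof of Theorem 3.** **Step 1.** Condition (2) implies $\ell^2\delta_X\to0$, $\ell^2\delta_Y\to0$, $\ell^3/n\to0$, and eventually $r\le\bar r$. The bounds below hold with probability tending to one, uniformly in $j$ outside the exceptional set $J$ of Theorem 1. Recall that $|J|<r$.

Theorem 1 gives
$$|\hat\alpha_j-\alpha_j^*|=o((n\ell)^{-1/2}),\qquad b_j:=\alpha_j-\hat\alpha_j=O(\sqrt{\ell/n}).$$
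Since $Y_j-\hat\alpha_jX=(v_j+b_jh)+\epsilon_j+b_j\xi$, Lemma 1 and a union bound yield
$$\|\Pi(Y_j-\hat\alpha_jX)-\epsilon_j\|+\|\Pi X-\xi\|\le C\sqrt{n(\delta_X+\delta_Y)}+C\sqrt\ell=o(\sqrt n/\ell).$$
Also $\|\epsilon_j\|=\sigma_j\sqrt n\{1+O(\sqrt{\ell/n})\}$. Hence
$$|\hat T_j-T_j^*|\le o(\ell^{-1})|T_j^*|+o(\ell^{-1/2}).$$

Let $\hat p_j$ and $p_j^*$ be the corresponding $p$-values. The normal hazard rate at $t\ge0$ is at most $1+t$, so $\hat p_j/p_j^*\to1$ uniformly on $|T_j^*|\le3\sqrt\ell$. Elsewhere both $p$-values are $o(1/m)$. Therefore
$$\max_{j\notin J}\left|\frac{\hat p_j\vee q/(2m)}{p_j^*\vee q/(2m)}-1\right|\to0.\tag{7}$$

**Step 2.** Given $\xi\ne0$, the null $p_j^*$ are independent and uniform. Fix $x>0$. By Chernoff's inequality and a union bound, with probability tending to one,
$$\#\{j\text{ null}:p_j^*\le(1+x)qi/m\}\le(1+2x)qi\qquad\text{for all integers }i\ge r\ell.$$
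Together with (7), this gives $\mathrm{FDP}(\hat{\mathcal D})\le(1+2x)q+1/\ell$. Part (a) follows.

For (b), suppose $i=|\mathcal D^*|\ge2r\ell$. By (7), every member of $\mathcal D^*\setminus J$ eventually has $\hat p_j\le q(i-r)/m$. There are at least $i-r\ge r\ell$ such members, so all of them belong to $\hat{\mathcal D}$. ∎

**Proof of Theorem 5.** Since $R_j\in K$, we have $\|w_i\|\le1$ and $\|w_i\|_1\le\sqrt r$. The vectors $w_i$ are independent of the second sample. Thus Lemma 3, with $p=3\ell'$, applies to all fits outside probability $m(d+1)(n+4)e^{-3\ell'}\le\eta$.

Consider one block. On the first sample, (5) shows that $\alpha\in\mathcal P$, with $x=-\lambda\sqrt r\,\gamma/\|\xi\|^2$. On the second, it gives $|\tilde\theta(w_i)-w_i^\top\alpha|\le C\nu$. So $D=\check\alpha-\alpha$ satisfies $\max_i|w_i^\top D|\le2C\nu$. As $D$ is a difference of two points of $\mathcal P$,
$$\|D\|^2\le C\sqrt r\,\delta_X\nu+2\rho_0\sqrt r\,\|D\|.$$
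Hence $\|D\|^2/r\le C(\delta_X\nu/\sqrt r+\rho_0^2)$. Since $r^{-1/2}\le C(m^{-1/2}+\delta_Y)$, summing over blocks proves the first claim.

For every $t$, at most $mM^2/t^2$ errors exceed $t$, which gives the FDP bound. At $t=M\sqrt{2m/(qs)}$ this number is $qs/2$. The power claim follows as in Theorem 2. ∎

### A.3 Proof of Theorem 4

Constants now depend on $q$ and $A$, and TV denotes total variation distance. We need two lemmas. The first is a second-moment calculation of the kind used by Verzelen (2012) and Cai and Guo (2017).

**Lemma 4.** *Let $1\le k=O(n)$ and $u=k^{-1/2}\mathbf 1_S$, where $S$ is a uniform $k$-subset of the columns. Let $U,G\sim N(0,I_n)$, with $Z,S,U,G$ independent. If $n\log(1+\Lambda^2)\le(k/6)\log d$, then the TV between $(Z,\Lambda Zu+G)$ and $(Z,\Lambda U+G)$ tends to zero.*

*Proof.* Put $\varrho=\Lambda^2/(1+\Lambda^2)$, and let $H_i$ be the orthonormal Hermite polynomials. Given $u$, Mehler's formula expresses the likelihood ratio of one row $(z,y)$ as
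$$\sum_{i\ge0}\varrho^{i/2}H_i(\langle u,z\rangle)\,H_i\big(y/\sqrt{1+\Lambda^2}\big).$$
Hence $1+\chi^2=\mathbb E(1-\varrho J/k)^{-n}$, where $J=|S\cap S'|$ for an independent copy $S'$.

By convexity, $-\log(1-\varrho x)\le x\log(1+\Lambda^2)$ on $[0,1]$. Also $J\preceq\mathrm{Binomial}(k,k/d)$ (Hoeffding, 1963). Therefore
$$1+\chi^2\le\mathbb E\,d^{J/6}\le\exp(k^2d^{-5/6})\to1.\qquad∎$$

The second lemma lets a sparse coefficient imitate a small dense one. Similar Fourier constructions appear in Cai and Jin (2010) and Kotekal and Gao (2024).

**Lemma 5.** *Let $0<f\le1/2$ and $\omega\ge1$. There are probability laws $\pi$ and $\pi_x$, for $|x|\le cf/\omega$, such that $\pi_x(\{0\})=1-f$ and*
$$\mathrm{TV}\{\pi_x*N(0,1),\ \pi*N(x,1)\}\le Ce^{-\omega^2/4}.$$

*Proof.* Let $\psi$ be a Schwartz function whose Fourier transform $\hat\psi$ is real, even and equal to one on $[-1,1]$. Put $\psi_\omega(t)=\omega\psi(\omega t)$. Let $\nu_\omega$ be the Cauchy density with scale $1/\omega$, and let $D_0$ be the point mass at zero. Define
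$$\pi=(1-f)D_0+f\nu_\omega,\qquad \pi_x=(1-f)D_0+f\nu_\omega(\cdot-x)+(1-f)\{\psi_\omega(\cdot-x)-\psi_\omega\}.$$
For $\omega|x|\le1$, we have $|\psi_\omega(t-x)-\psi_\omega(t)|\le C\omega|x|\,\nu_\omega(t-x)$. So $\pi_x$ is a probability law when $c$ is small.

The signed measure $\pi_x-\pi(\cdot-x)$ is $1-f$ times a difference of two translates of $D_0-\psi_\omega$. The TV is thus at most $\int|H|$, where $H=\phi-\psi_\omega*\phi$ and $\phi$ is the standard normal density. By Cauchy–Schwarz and Plancherel,
$$\Big(\int|H|\Big)^2\le C\int\big(|\hat H|^2+|\hat H'|^2\big).$$
The result follows because $\hat H(t)=\{1-\hat\psi(t/\omega)\}e^{-t^2/2}$ vanishes on $[-\omega,\omega]$. ∎

**Step 1: upper bounds.** With probability tending to one, $\|Z_i\|^2\le2n$ for all $i$. The complexities in Example 2 then agree, up to constants, with $\delta_X$ and $\delta_Y$ in part (a). Theorem 2, with both of its error levels equal to $q/2$, gives the bound involving $\delta_X/\sqrt s+\delta_X\delta_Y$.

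For the other term of the minimum, use the score vector $R=\Pi X$, as in Zhang and Zhang (2014). By Lemma 1, with probability tending to one, $\|R-\xi\|\le C\sqrt{n\delta_X}+C\sqrt{\log n}$. As $|\langle h,R\rangle|\le Cn\delta_X$, we get $\langle R,X\rangle\ge n/2$ and $\|R\|\le2\sqrt n$. Since $R\in K$ is independent of $E$,
$$\max_j\left|\frac{\langle R,Y_j\rangle}{\langle R,X\rangle}-\alpha_j\right|\le C\big(\delta_Y+\sqrt{\log n/n}\big)$$
with probability tending to one. Thresholding at this value completes the upper bound in (a).

For (b) we use a standard lasso result (Bickel et al., 2009; Raskutti et al., 2010). If $k\log n\le cn$, a Gaussian design of polynomial dimension has the following property with probability tending to one. For each $2k$-sparse coefficient vector and Gaussian noise of variance at most two, the lasso with penalty $C\sqrt{n\log n}$ has $\ell_1$ error at most $C'k\sqrt{\log n/n}$, except with probability $n^{-A-1}$.

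On half of the sample, apply this result to $X$ and to each $Y_j=Z\vartheta_j+\alpha_j\xi+\epsilon_j$, where $\vartheta_j=\beta_j+\alpha_j\gamma$. On the other half, $X-Z\hat\gamma$ and $Y_j-Z\hat\vartheta_j$ satisfy (1) with the same $\alpha_j$ and with confounder coefficients
$$\gamma-\hat\gamma\qquad\text{and}\qquad\vartheta_j-\hat\vartheta_j-\alpha_j(\gamma-\hat\gamma).$$
Conditionally on the first half, Example 2 therefore applies with $\delta_X,\delta_Y\asymp\delta$. Theorem 2 gives the upper bound in (b).

**Step 2: the term $\sqrt{\log n/n}$.** Set $\gamma=\beta_j=0$. Form $s$ disjoint blocks of $N=\lfloor m/s\rfloor$ features. Independently in each block, give one uniformly chosen feature the effect $\tau=\sqrt{\log N/(2n)}$. By (3), $\log N\asymp\log n$.

Given $X$, the sufficient statistics $\langle X,Y_j\rangle/\|X\|$ are independent normals with variance one. With probability tending to one, their means are at most $\sqrt{\log N}$. The largest statistic in a block, which identifies the posterior mode, is then the signal with probability $o(1)$. So the posterior signal probabilities $P_j$ satisfy $\mathbb E\sum_jP_j^2=o(s)$.

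By Cauchy–Schwarz, outcomes with at most $4s$ rejections contribute $o(s)$ expected true discoveries. Outcomes with more rejections have FDP at least $3/4$, so their probability is at most $4q/3\le1/3$. Thus $\tau$ is not attainable.

**Step 3: reduction to two priors.** For the remaining terms, features $j>s$ have $\alpha_j=0$ and $\beta_j=0$. We construct a null prior with $\alpha=0$ and an alternative prior with $\alpha_1=\dots=\alpha_s=\tau$. Both put mass $1-o(1)$ on the class, and their data laws have TV tending to zero.

A procedure attaining $\tau$ would reject something with probability at most $q+o(1)$ under the first prior, and at least $1/2-o(1)$ under the second. This is impossible, so $\tau^*\ge\tau$.

Steps 4 and 5 use the following identity. Let $U\sim N(0,I_n)$ be independent of the noise, let $X=aU+\xi$, and let $0<a,b\le1$. The vector $U-aX/(1+a^2)$ is symmetric and independent of $X$. Hence the models
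$$Y_j=bU+\epsilon_j\qquad\text{and}\qquad Y_j=\tau X-bU+\epsilon_j\qquad(j\le s)\tag{8}$$
give the same data law when $\tau=2ab/(1+a^2)$. Note that $ab\le\tau\le1$.

**Step 4: the term involving $s$.** With $u$ as in Lemma 4, take $\gamma=au$. For $j\le s$, take $\beta_j=bu$ under the null and $\beta_j=-bu$ under the alternative. These are the models (8) with $Zu$ in place of $U$.

Under either prior, the matrix $(X,Y_1-\alpha_1X,\dots,Y_s-\alpha_sX)$ equals $Zu\,(a,\pm b,\dots,\pm b)$ plus white noise. Rotating its columns leaves $\Lambda Zu+G$ and independent noise, where $\Lambda^2=a^2+sb^2$.

Choose $a^2=k\log d/(12n)$ and $b\le a/\sqrt s$. By Lemma 4, both data laws are then, jointly with $Z$, within TV $o(1)$ of the common law in (8). By Markov's inequality, the same holds conditionally on $Z$ with probability tending to one.

In class (b), take $b=a/\sqrt s$ to obtain $\tau^*\gtrsim\delta/\sqrt s$. In class (a), take
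$$k=\lfloor L_X\sqrt{n/\log d}\rfloor,\qquad b=a\min(s^{-1/2},L_Y/L_X).$$
Both $\ell_1$ constraints hold. If $k\ge1$, then $ab\asymp\min(\delta_X/\sqrt s,\delta_Y)$. If $k=0$, this term is dominated by the bound of Step 2.

**Step 5: the product term for $\ell_1$ balls.** With probability tending to one,
$$\min_{\|y\|=1}\|Z^\top y\|_\infty\ge\tfrac12\sqrt{\log n}.$$
This estimate goes back to Gluskin (1989). To verify it, note that $\mathbb P(\|Z^\top y\|_\infty\le\sqrt{\log d})\le\exp(-d^{0.4})$ for a fixed unit vector $y$ and large $d$. Take a union bound over a $1/n$-net of size at most $(3n)^n$, and use $\|Z_i\|^2\le2n$.

By duality, every $U$ with $\|U\|\le2\sqrt n$ can then be written as $Zu$ with $\|u\|_1\le4\sqrt{n/\log n}$. Draw $U\sim N(0,I_n)$, and let $u$ be a solution of $Zu=U$ with least $\ell_1$ norm. Set $\gamma=au$ and $\beta_j=\pm bu$, with $a=\delta_X/4$ and $b=\delta_Y/4$.

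These priors lie in the class with probability $1-o(1)$ and realize (8) exactly. Hence $\tau^*\gtrsim\delta_X\delta_Y$. With Steps 2 and 4, this proves the lower bound in (a).

**Step 6: the product term under exact sparsity.** We may assume $k\ge\sqrt n$, since otherwise Step 2 dominates this term. Let $W$ consist of the first $2n$ columns of $Z$, divided by $6\sqrt n$. Its extreme singular values converge in probability to $(\sqrt2\pm1)/6$, so we may assume they lie in $[1/18,1/2]$. Let $W^+$ be its pseudoinverse.

Apply Lemma 5 with $f=k/(8n)$ and $\omega^2=4(A+2)\log n$. Suppose $x=W^+y$ satisfies $\|x\|_\infty\le cf/\omega$. An *imitation* of $y$ is a vector $W\vartheta$ with independent $\vartheta_i\sim\pi_{x_i}$. It uses at most $k/2$ columns, except with probability $e^{-ck}$.

For $\sigma\ge1/2$, the vector $\sigma G$ is distributed as $WG'$ plus an independent Gaussian vector, where $G'\sim N(0,I_{2n})$. Lemma 5, applied to each coordinate, therefore gives
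$$\mathrm{TV}\big(W\vartheta+\sigma G,\ y+W\zeta+\sigma G\big)\le Cn^{-A-1},\tag{9}$$
where $\zeta$ has independent entries with law $\pi$. Let $N_0,\dots,N_s$ be independent copies of $W\zeta+G$.

Put $a=c'f/\log n$, with $c'$ small. A standard Gaussian vector multiplied by at most $a$ then admits an imitation with probability $1-o(1)$. Imitations below are drawn independently given their targets.

*Null prior.* Draw $V\sim N(0,I_n)$, and let $h,v_1,\dots,v_s$ be imitations of $aV$. By (9), $(X,Y_1,\dots,Y_s)$ is within TV $o(1)$ of
$$(aV+N_0,\ aV+N_1,\ \dots,\ aV+N_s).\tag{10}$$

*Alternative prior.* Put $\tau=a^2$ and $\sigma=\sqrt{1-a^2}$. Draw independent $U,U'\sim N(0,I_n)$. Let $h$ imitate $aU'$, and put $v_j=v_j'-\tau h$, where $v_j'$ imitates $a\sigma U$. Then $Y_j=\tau\xi+v_j'+\epsilon_j$.

Conditionally on $(\xi,U,U',h)$, (9) lets us replace each $Y_j$ by $aV+N_j$, where now $V=a\xi+\sigma U\sim N(0,I_n)$. We can write $\xi=aV+\sigma\xi'$, with $\xi'\sim N(0,I_n)$ independent of $(V,U',h)$. Conditionally on $(V,U')$, (9) lets us replace $X=aV+h+\sigma\xi'$ by
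$$aV+W\zeta+aU'+\sigma\xi'.$$
The vector $aU'+\sigma\xi'$ is standard Gaussian and independent of $V$. So this data law is also within TV $o(1)$ of (10).

Under both priors, all coefficient vectors are $k$-sparse with probability $1-o(1)$. Hence $\tau^*\ge a^2\asymp\delta^2/\log^4n$. With Steps 2 and 4, this proves (b). ∎

**Proof of Remark 2.** Use the priors of Step 4 with $b=a$. Each pair $(X,Y_j)$, $j\le s$, has the law analysed there for $s=1$. So $\mathbb P(p_j\le q)\le q+o(1)$ under the alternative prior, uniformly in $j$. BH at level $q$ rejects only hypotheses with $p_j\le q$. ∎

**Proof of Remark 3.** The upper bound carries over by rejecting nothing when some $\|Z_i\|^2>2n$. The priors of Steps 2 and 4 do not depend on $Z$. For the product term, repeat Step 4 with
$$k=\lceil4An\rceil,\qquad a=L_X/\sqrt k,\qquad b=L_Y/\sqrt k.$$
Both $\ell_1$ constraints hold. Since $\Lambda^2\le1+n^A$, Lemma 4 applies, and $ab\asymp\delta_X\delta_Y/\log n$. ∎
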